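# Agentive Permissions of Groups under Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Shi's four agentive permissions for groups when, following Horty, a joint action is permitted exactly if it is undominated. Over finite transition systems, the resulting logic is decidable for one or two agents and has no recursively enumerable axiomatisation for three or more. In contrast, for every finite set of agents, the two weak permissions together with coalitional ability have a finite, sound and weakly complete axiomatisation over these systems. This fragment contains Horty's group obligation.

## 1 Introduction

Three factories $a$, $b$, and $c$ stand on a lake. Factory $b$ has no treatment plant, so it must pipe its waste to $a$ or to $c$. Each of the other two decides whether to run its own plant. The decisions are simultaneous, and the fish survive exactly when the waste reaches a running plant.

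Factories $a$ and $b$ can save the fish on their own: $b$ pipes to $a$, and $a$ runs its plant. Each of their other joint actions is ***dominated***, being never better and sometimes worse. If only undominated actions are permitted, then group $\{a,b\}$ ought to send the waste to $a$. By symmetry, group $\{b,c\}$ ought to send it to $c$. Factory $b$ alone is permitted to do either.

Shi [2024] distinguishes four ways of describing such permissions. A *weak* permission says that some action which ensures (WE) or admits of (WA) an outcome is permitted. A *strong* permission says that every such action is permitted (SE and SA). With respect to the survival of the fish, group $\{a,b\}$ has the permissions WA, WE, and SE, but not SA.

Shi axiomatises these modalities for individual agents whose permitted actions are listed in the model, and presents the lists as a shorthand for Horty's dominance. For individuals, the shorthand loses nothing. For groups, the lists constrain each other, because they all come from one standard of value. We ask which laws result. Over finite transition systems, the answer has three parts.

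1. With at most two agents, the logic is decidable (Section 4).
2. With three or more agents, no effective proof system is sound and complete, even over deterministic systems with values 0 and 1 (Section 5).
3. For any finite set of agents, weak permission and ability are finitely axiomatisable and decidable (Sections 6 and 7). One axiom scheme connects the obligations of different groups: pairwise nested or disjoint groups can fulfil their obligations together, by a permitted action of any group containing them all.

## 2 Literature Review and Notion Discussion

Horty [2001] defined obligations of agents and groups by dominance, and Murakami [2005] axiomatised the individual case. Kooi and Tamminga [2008] showed that two groups serving the same interest can have conflicting obligations exactly when they overlap and neither contains the other. Our example is such a conflict, and our axiom A8 extends their consistency result. Tamminga, Duijf, and Van De Putte [2021] classified languages of collective obligation by expressive power. We know of no earlier completeness theorem for dominance-based obligations of arbitrary groups.

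Li, Lorini, and Mittelmann [2025] axiomatise coalition logic with a modality for rational capability. It resembles WE, but it tests each member's action for dominance separately. Horty's definition tests the joint action.

Group STIT logic is undecidable for three agents [Herzig and Schwarzentruber, 2008]. That result nests agency operators within a single moment. Our language cannot do this, because each modality moves to the next state. In this respect it resembles coalition logic, which is decidable [Pauly, 2002].

Several of our tools are borrowed. Actions that vote for outcomes or add numbers modulo a constant are standard in coalition logic [Pauly, 2002; Goranko and van Drimmelen, 2006]. Random small models follow Gurevich and Shelah [1983]. Propositions that record compliance go back to Anderson and Kanger and are also used by Shi.

## 3 Syntax and Semantics

Fix a finite nonempty set $\mathcal A$ of agents and countably infinitely many propositional variables. A *group* is any subset of $\mathcal A$.

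**Definition 1.** A ***system*** is a tuple $(S,\Delta,M,\mathit{val},\pi)$, where

1. $S$ is a finite set of states;
2. $\Delta^s_a$ is a finite nonempty set of actions of agent $a$ in state $s$;
3. $M_s\subseteq\prod_a\Delta^s_a\times S$ is a set of transitions, with at least one for each action profile;
4. $\mathit{val}_s:M_s\to\mathbb R$ assigns values to transitions;
5. $\pi(p)\subseteq S$ for each variable $p$.

A system is *deterministic* if each profile has exactly one transition. An action of group $C$ is an element of $\prod_{a\in C}\Delta^s_a$. For profiles, write $\delta\trianglelefteq\delta'$ if every value of a transition of $\delta$ is at most every value of a transition of $\delta'$. This relation is transitive.

**Definition 2.** For actions $x,x'$ of $C$, let $x\preceq x'$ if $x=x'$ or $(x,y)\trianglelefteq(x',y)$ for each action $y$ of $\mathcal A\setminus C$. Action $x'$ ***dominates*** $x$ if $x\preceq x'$ and $x'\not\preceq x$. An action is ***permitted*** if no action dominates it.

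By finiteness, each non-permitted action is dominated by a permitted one. The language $\Phi$ is

$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid \mathsf{WA}_C\varphi\mid \mathsf{WE}_C\varphi\mid \mathsf{SE}_C\varphi\mid \mathsf{SA}_C\varphi .$$

An action $x$ of $C$ *ensures* $\varphi$ in $s$ if $t\Vdash\varphi$ for all $(\delta,t)\in M_s$ with $\delta_C=x$. It *admits of* $\varphi$ if it does not ensure $\neg\varphi$.

**Definition 3.** Variables and Boolean connectives are interpreted as usual, and

1. $s\Vdash\mathsf{WA}_C\varphi$ if some permitted action of $C$ admits of $\varphi$;
2. $s\Vdash\mathsf{WE}_C\varphi$ if some permitted action of $C$ ensures $\varphi$;
3. $s\Vdash\mathsf{SE}_C\varphi$ if each action of $C$ that ensures $\varphi$ is permitted;
4. $s\Vdash\mathsf{SA}_C\varphi$ if each action of $C$ that admits of $\varphi$ is permitted.

A formula is *valid* if it holds in all states of all systems. We use two abbreviations:

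$$\mathsf O_C\varphi:=\neg\mathsf{WA}_C\neg\varphi,\qquad [C]\varphi:=\mathsf{WE}_C\varphi\vee\neg\mathsf{SE}_C\varphi .$$

The first is Horty's obligation: each permitted action ensures $\varphi$. The second is ability: some action ensures $\varphi$.

For singleton groups, this is Shi's semantics on finite models. Indeed, any nonempty lists of permitted individual actions arise by letting the value count the agents who follow their lists.

## 4 Decidability for Two Agents

**Theorem 1 (decidability).** *If $|\mathcal A|\le2$, then each satisfiable formula holds in a system of computably bounded size. Hence validity is decidable.*

The proof, in Appendix A, shrinks the matrix of each state while preserving which actions are dominated.

## 5 Non-axiomatisability for Three Agents

**Theorem 2 (non-axiomatisability).** *If $|\mathcal A|\ge3$, then the set of formulae valid in all finite systems is not recursively enumerable. The same holds for finite deterministic systems with values in $\{0,1\}$.*

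A *tile set* is a finite set with a horizontal and a vertical matching relation. We use the theorem of Gurevich and Koryakov [1972]: no decidable set contains every tile set that has a doubly periodic tiling of $\mathbb Z^2$ while containing no tile set that has no tiling of $\mathbb Z^2$.

### 5.1 Permission Graphs

Name three agents $0,1,2$. From now on, $i,j,k$ denote these numbers in some order. A *graph* has parts $V_0,V_1,V_2$. Each vertex is black or white, and edges, written $\sim$, join only vertices of different parts.

In the *graph of a state*, $V_i$ is the set of actions of agent $i$, and the permitted ones are white. Two black vertices are adjacent if they form a permitted joint action. Any other two vertices from different parts are adjacent if they form a non-permitted joint action.

A *basic sentence* has one term for each part. The term is a variable ranging over that part or a constant naming one of its vertices. The sentence has a prefix $\forall^*\exists^*$, followed by a Boolean combination of statements that terms are black or adjacent. For example, the following conditions are conjunctions of basic sentences.

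- **(G1)** No triangle has two or more black vertices.
- **(G2)** Any two non-adjacent black vertices from different parts have a black common neighbour and a white common neighbour.

A finite graph is *suitable* if it satisfies (G2), each black vertex has white neighbours in both other parts, and each part has at least two white vertices, one of them isolated.

**Lemma 1.** *From a finite set $\Sigma$ of basic sentences one can compute a formula $\varphi_\Sigma$ such that*

1. *if $s\Vdash\varphi_\Sigma$, then the graph of $s$ satisfies $\Sigma$ for some choice of the constants;*
2. *if a suitable graph satisfies $\Sigma$, then $\varphi_\Sigma$ holds in a state of a deterministic system with values in $\{0,1\}$.*

*Proof.* The formula has three kinds of conjuncts.

For each $C\subseteq\{0,1,2\}$ of size one or two, include $\mathsf O_Cp_C\wedge\mathsf{SA}_Cp_C$. This says that $p_C$ holds after a transition exactly when the action of $C$ was permitted.

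For each constant $\gamma$ of part $i$, include $[\{i\}]q_\gamma$.

For each sentence, translate its matrix into a formula $\theta$. Blackness in part $i$ becomes $\neg p_{\{i\}}$. Adjacency between parts $i$ and $j$ becomes $p_{\{i,j\}}\leftrightarrow(\neg p_{\{i\}}\wedge\neg p_{\{j\}})$. Let $\psi$ be $\bigwedge q_\gamma\to\theta$, where $\gamma$ ranges over the constants of the sentence. If no variable is existential, include $[\varnothing]\psi$. Otherwise include $\neg[C]\neg\psi$, where $C\subseteq\{0,1,2\}$ consists of the parts whose terms are not existential.

For item 1, interpret each $\gamma$ by an action that ensures $q_\gamma$. Given values of the universal variables of a sentence, its conjunct supplies a transition that extends those values and the constants, and makes $\psi$ true. That transition makes $\theta$ true, so its profile supplies the existential witnesses. Item 2 is proved in Appendix B. ∎

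### 5.2 The Pattern

A *slot* is a pair $(i,k)$ of a *part* $i$ and a different *direction* $k$. A vertex of this slot lies in part $i$ and *points at* the vertices of part $k$. Vertices of slots $(i,k)$ and $(j,k)$ are *mates*.

Let $m$ be a positive multiple of 6. A *cell* is a pair $c=(a,b)\in\mathbb Z_m^2$, and $b$ is its *row*. The cell *below* $c$ is $(a,b-1)$. The *next* cell is $c'=(a+(-1)^b,b)$, so consecutive rows run in opposite directions.

The directed graph $H_m$ has a vertex $R^c_{ik}$ for each cell $c$, slot $(i,k)$, and *role* $R\in\{P,Q,U,Y,W,X\}$. Vertices of roles $P$ and $Q$ are *ports*. For all $c$ and $i,j,k$, the arcs are:

- from each port $R^c_{ik}$ to $U^c_{kj}$, to $U^{c'}_{kj}$, and to every vertex of part $k$ in the cell below $c$;
- $U^c_{kj}\to Y^c_{jk}\to W^c_{ki}\to X^c_{ik}\to P^c_{kj}\to Q^c_{jk}$.

Two vertices are *joined*, or neighbours, if there is an arc between them in either direction. The tail of each arc points at its head, so joined vertices have different directions.

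A pair $(u,v)$ is a *trigger with target $d$* in two cases:

- $u$ is a port $R^c_{ik}$, $d\in\{c,c'\}$, and $v$ has slot $(j,k)$ and lies in the cell below $d$;
- $u=P^d_{ik}$ and $v=Q^d_{jk}$.

In both cases there is a path

$$u\to U^d_{kj}\to Y^d_{jk}\to W^d_{ki}\to X^d_{ik}\to P^d_{kj}\to v.\tag{1}$$

**Lemma 2.**

1. *As an undirected graph, $H_m$ has no triangle.*
2. *In (1), the pairs $(u,Y^d_{jk})$, $(Y^d_{jk},X^d_{ik})$, and $(X^d_{ik},v)$ each have exactly one common neighbour, the one displayed.*
3. *The only trigger among $u,v,X^d_{ik},Y^d_{jk}$ is $(u,v)$.*

*Proof.* A triangle within a row would have roles $P,Q,U$. However, the $U$-neighbours of $P^c_{kj}$ are in part $j$, and those of $Q^c_{jk}$ are in part $k$. No triangle meets two rows either: the lower neighbours of a vertex share a part, and its upper neighbours share a direction. This proves item 1.

For item 2, the neighbours of $Y^d_{jk}$ in part $k$ are $U^d_{kj}$, $W^d_{ki}$, and the ports of slot $(k,j)$ above $d$. Those of $X^d_{ik}$ are $W^d_{ki}$, $P^d_{kj}$, and the ports of slot $(k,i)$ above $d$. The two lists share only $W^d_{ki}$. In the first list, $u$ is joined only to $U^d_{kj}$. In the second, $v$ is joined only to $P^d_{kj}$.

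For item 3, a trigger starts with a port. Vertex $Y^d_{jk}$ is in the row of $u$ and does not have role $Q$. Neither $u$ nor $X^d_{ik}$ is in the row below $v$, and if they are in the row of $v$, then $v$ has role $Q$. ∎

### 5.3 Tilings

Let $T$ be a tile set. A *$T$-labelling* of a graph designates some black vertices as *core*. It gives each core vertex a tile and a *class*, which is a vertex of $H_6$ in the same part. A core vertex inherits the slot, role, and cell of its class. An *in-neighbour* of $w$ is a black neighbour that points at $w$. We require the following.

- **(T1)** There is a core vertex. Each core vertex has a neighbour in every class joined to its own.
- **(T2)** If a core vertex is an in-neighbour of a core vertex, then their classes are joined. Their tiles are equal if their cells are equal, and otherwise match as the positions of the cells require.
- **(T3)** A black vertex with core in-neighbours in both other parts is core.
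- **(T4)** If a white vertex has neighbours in both classes of a trigger, then it has neighbours in the classes $Y^d_{jk}$ and $X^d_{ik}$ of (1).

**Lemma 3.** *If a graph satisfies (G1) and (G2) and has a $T$-labelling, then $T$ tiles $\mathbb Z^2$.*

*Proof.* For adjacent core vertices, write $u\to w$ if there is an arc from the class of $u$ to that of $w$.

**Claim.** *If $u$ and $v$ have a common neighbour and their classes form a trigger, then there is a directed path from $u$ to $v$ with the classes in (1).*

*Proof of Claim.* By (G1), $u\not\sim v$. By (G2), they have a white common neighbour $g$. By (T4), $g$ has neighbours $y$ and $x$ of classes $Y^d_{jk}$ and $X^d_{ik}$. By (G1), the pairs $(u,y)$, $(y,x)$, and $(x,v)$ are non-adjacent. By (G2), each has a black common neighbour. Since $u,y,x,v$ all have direction $k$, these three neighbours are core by (T3). Their classes are as required by (T2) and Lemma 2. ⊠

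A *track* is a sequence $v_0\to\dots\to v_n$ whose classes lie in one row. Split it into maximal *stretches* on which the cell is constant. By (T2), a track with $\ell$ stretches spells a correctly tiled row of length $\ell$. By (T1), there are tracks with arbitrarily many stretches.

We lift a track to the row above. By (T1), there is a vertex $u_n\to v_n$ of role $P$ in the cell above that of $v_n$. Suppose that such a vertex $u_h\to v_h$ has been found. Both $u_h$ and $v_{h-1}$ point at $v_h$. Since consecutive rows run in opposite directions, the cell above that of $v_{h-1}$ is the cell of $u_h$ or the next one.

If $u_h$ and $v_{h-1}$ lie in different parts, their classes form a trigger. The Claim gives a track from $u_h$ to a vertex $u_{h-1}\to v_{h-1}$ of role $P$ in the cell above that of $v_{h-1}$.

If they lie in the same part, (T1) gives a vertex $q\to v_h$ of role $Q$, in the cell of $u_h$ and in the remaining part. Apply the Claim to $(u_h,q)$ and then to $(q,v_{h-1})$. This gives a track of the same kind.

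In either case, the new piece changes cell once if $v_{h-1}$ and $v_h$ have different cells, and otherwise does not change cell. The resulting track from $u_n$ to $u_0$ therefore has the same number of stretches, in reverse order. By (T2), the arcs $u_h\to v_h$ make corresponding stretches match vertically.

Repeated lifting tiles arbitrarily large squares. By König's lemma, $T$ tiles the plane. ∎

**Lemma 4.** *From $T$ one can compute a finite set $\Sigma_T$ of basic sentences such that*

1. *every graph satisfying $\Sigma_T$ satisfies (G1) and (G2) and has a $T$-labelling;*
2. *if $T$ has a doubly periodic tiling, then a suitable graph satisfies $\Sigma_T$.*

The two items are proved in Appendices C and D.

*Proof of Theorem 2.* By Lemmas 1, 3, and 4, the formula $\varphi_{\Sigma_T}$ is unsatisfiable if $T$ has no tiling. If $T$ has a doubly periodic tiling, it is satisfiable in a deterministic system with values 0 and 1. By the theorem of Gurevich and Koryakov, satisfiability is undecidable for both classes of systems.

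Satisfiability is recursively enumerable for both classes, because systems are finite and values can be replaced by their ranks. Thus unsatisfiability, and hence validity, is not recursively enumerable. ∎

The passage from a satisfying state to a tiling uses neither finiteness nor dominance. So undecidability persists if infinite systems or arbitrary lists of permitted joint actions are allowed. We claim non-axiomatisability only for finite systems.

## 6 Axioms for Weak Permissions

The formula in Lemma 1 uses only $\mathsf O_C$, $[C]$, and $\mathsf{SA}_C$. We now leave out the strong permissions. Let $\Phi^w$ have primitive modalities $\mathsf O_C$, $\mathsf{WE}_C$, and $[C]$, with $\mathsf{WA}_C$ the dual of $\mathsf O_C$. A family of groups is *laminar* if any two members are nested or disjoint. The axioms are the tautologies and the following schemes.

- **A1.** $\neg[C]\bot$
- **A2.** $[C]\varphi\wedge[D]\psi\to[C\cup D](\varphi\wedge\psi)$, where $C\cap D=\varnothing$
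- **A3.** $\mathsf{WE}_C\varphi\to[C]\varphi$
- **A4.** $[\varnothing]\varphi\to\mathsf O_C\varphi$
- **A5.** $\mathsf O_C(\varphi\to\psi)\to(\mathsf O_C\varphi\to\mathsf O_C\psi)$
- **A6.** $\mathsf O_C(\varphi\to\psi)\to(\mathsf{WE}_C\varphi\to\mathsf{WE}_C\psi)$
- **A7.** $\mathsf O_\varnothing(\varphi\to\psi)\to([C]\varphi\to[C]\psi)$
- **A8.** $\bigwedge_{h}\mathsf O_{C_h}\varphi_h\to\mathsf{WE}_D\bigwedge_h\varphi_h$, where the $C_h$ are distinct and form a nonempty laminar family of subsets of $D$

The rules are Modus Ponens and Necessitation: from $\varphi$, infer $\mathsf O_C\varphi$.

**Theorem 3 (soundness).** *Every derivable formula is valid.*

*Proof.* Only A8 is not immediate. List the groups $C_h$ and $D$ without repetition, in order of non-increasing size. Start with any action of $D$. For each listed group in turn, replace its part of the action by a permitted action that is $\preceq$-above it.

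An earlier group is disjoint from the current one or contains it. Its part is thus unchanged or moves upwards in $\preceq$, and so remains permitted. The final action is permitted for $D$ and restricts to a permitted action of every $C_h$. Hence it ensures every $\varphi_h$. ∎

## 7 Completeness

### 7.1 Canonical Transition System

Fix a consistent formula of $\Phi^w$, and let $\Psi$ be its set of subformulae. The states are the intersections of maximal consistent sets with $\Psi$. For each state $s$, choose such a maximal consistent set $\hat s$. Let $\pi(p)=\{s\mid p\in s\}$.

For $X\subseteq S$, let $\chi_X$ be the disjunction over $t\in X$ of $\bigwedge_{\psi\in t}\psi\wedge\bigwedge_{\psi\in\Psi\setminus t}\neg\psi$. Up to provable equivalence, $X\mapsto\chi_X$ preserves Boolean operations, and each $\psi\in\Psi$ is $\chi_{\{t\mid\psi\in t\}}$.

Fix a state $s$ and put

$$\mathcal E_C=\{X\mid[C]\chi_X\in\hat s\},\qquad \mathcal P_C=\{X\mid\mathsf{WE}_C\chi_X\in\hat s\}.$$

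Both families are closed under supersets, by A6, A7, and Necessitation. By A5 and Necessitation, there is a set $\Omega_C$ such that $\mathsf O_C\chi_X\in\hat s$ exactly when $\Omega_C\subseteq X$. The axioms give the following facts.

- **(a)** $\mathcal P_C\subseteq\mathcal E_C$ and $\varnothing\notin\mathcal E_C$. If $C,D$ are disjoint, $X\in\mathcal E_C$, and $X'\in\mathcal E_D$, then $X\cap X'\in\mathcal E_{C\cup D}$ (A1–A3).
- **(b)** If $X\in\mathcal P_C$, then $X\cap\Omega_C\in\mathcal P_C$ (A5, A6).
- **(c)** $\bigcap_{C\in\mathcal L}\Omega_C\in\mathcal P_D$ for each nonempty laminar family $\mathcal L$ of subsets of $D$ (A8).
- **(d)** If $X\in\mathcal E_\varnothing$, then $\Omega_C\subseteq X$ (A4). In particular, $\Omega_C\subseteq\Omega_\varnothing$.

An action of agent $a$ is one of two things:

- a *chain*, that is, a possibly empty set of groups containing $a$, linearly ordered by inclusion;
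- a *vote* $(C,X)$, where $a\in C$ and $X\in\mathcal E_C$.

The chain of a vote $(C,X)$ is $\{C\}$ if $X\in\mathcal P_C$, and is empty otherwise. An agent *idles* by playing the empty chain. An action of $D$ *supports* a nonempty group $C\subseteq D$ if $C$ is in the chain of each member of $C$. The supported groups form a laminar family.

For an action $x$ of $D$, let $\mathit{out}(x)$ be the intersection of

- $\Omega_\varnothing$;
- the sets $\Omega_C$ for supported groups $C$;
- the sets $X$ such that all members of some nonempty $C\subseteq D$ vote $(C,X)$.

Let $(\delta,t)\in M_s$ when $t\in\mathit{out}(\delta)$. Then $\mathit{out}(x)$ is exactly the set of possible successors of $x$, since extending $x$ only shrinks it and idling outsiders leave it unchanged.

Finally, let $N$ be the set of agents whose chains in $\delta$ are nonempty. Each transition of $\delta$ has value $3|N|$ plus up to two bonus points. It gets one if $N$ belongs to every nonempty chain, and another if $N$ is the largest member of every nonempty chain.

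**Lemma 5.** *Let $C\ne\varnothing$. Every permitted action of $C$ supports $C$. Every action of $C$ whose chains all equal $\{C\}$ is permitted.*

*Proof.* Suppose that $x$ does not support $C$. Replace each member's action by the chain consisting of $C$ and the supersets of $C$ in her old chain. If some old chain was empty, then $N$ grows, so the value rises whatever the outsiders do. Otherwise $N$ is unchanged and contains $C$, so no bonus is lost. In that case the first bonus is gained when all outsiders idle. Thus $x$ is dominated.

Now let all chains of $x$ equal $\{C\}$, and let $x\preceq x'$. Against idling outsiders, $x$ has value $3|C|+2$. Hence $C$ is the largest member of every chain of $x'$. Against any outsiders, the two actions then give the same $N$. Both receive two bonuses if $N=C$, and none otherwise. So $x'\preceq x$. ∎

**Lemma 6.** *For every action $x$ of $D$, $\mathit{out}(x)\in\mathcal E_D$. If $x$ is permitted, then $\mathit{out}(x)\in\mathcal P_D$.*

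*Proof.* Let $(C_1,X_1),\dots,(C_n,X_n)$ be the unanimous votes in $x$. Their groups are pairwise disjoint. A supported group that meets $C_h$ must equal $C_h$, and then $X_h\in\mathcal P_{C_h}$. Let $X_h'=X_h\cap\Omega_{C_h}$ in that case, and $X'_h=X_h$ otherwise. By (a) and (b), $X'_h\in\mathcal E_{C_h}$.

The other supported groups, together with $\varnothing$, form a laminar family of subsets of $D'=D\setminus\bigcup_hC_h$. By (c), the intersection $X_0$ of their sets $\Omega_C$ belongs to $\mathcal P_{D'}$. By (a),

$$\mathit{out}(x)=X_0\cap X'_1\cap\dots\cap X'_n\in\mathcal E_D.$$

Let $x$ be permitted. If $n=0$, then $\mathit{out}(x)=X_0\in\mathcal P_D$. Otherwise $D$ is nonempty and is supported by Lemma 5, so $n=1$ and $C_1=D$. By (b) and (d), $\mathit{out}(x)=X_1\cap\Omega_D\in\mathcal P_D$. ∎

In particular, every profile has a transition, so we have defined a system.

### 7.2 Completeness Theorem

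**Theorem 4 (completeness).** *For every finite $\mathcal A$, each valid formula of $\Phi^w$ is derivable, and validity in $\Phi^w$ is decidable.*

*Proof.* We show by induction that $s\Vdash\psi$ iff $\psi\in s$, for $\psi\in\Psi$. The atomic and Boolean cases are standard. In the modal cases, let $X$ be the truth set of the argument.

If an action of $C$ has $\mathit{out}(x)\subseteq X$, then $X\in\mathcal E_C$ by Lemma 6. If the action is permitted, then $X\in\mathcal P_C$. Conversely, let $X\in\mathcal E_C$ with $C\ne\varnothing$. The unanimous vote $(C,X)$ has all successors in $X$. If $X\in\mathcal P_C$, this vote is permitted by Lemma 5. For $C=\varnothing$, use (d). This settles $[C]$ and $\mathsf{WE}_C$.

By Lemma 5, every permitted action of $C$ has all successors in $\Omega_C$. The action in which every member plays the chain $\{C\}$ is permitted, and by (d) its set of successors is exactly $\Omega_C$. Both statements are immediate for $C=\varnothing$. This settles $\mathsf O_C$.

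Thus every consistent formula holds in a system of computably bounded size. Together with Theorem 3, this gives both assertions. ∎

## 8 Conclusion and Future Research

When group permissions come from dominance in finite systems, Shi's four modalities can be effectively axiomatised exactly when there are at most two agents. Weak permission, obligation, and ability can be axiomatised for any finite number.

We leave open whether the fragment with WA, WE, and SE is decidable for three or more agents. We have also not determined the exact complexity of the two decidable logics.

# Technical Appendix

## A Proof of Theorem 1

Fix a system satisfying $\varphi$ in some state. Here "bounded" means bounded by a computable function of $\varphi$. The *type* of a state is the set of subformulae of $\varphi$ true there. The *label* of a profile records the types of its successors and whether it is permitted for $\mathcal A$.

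Fix a state. We replace its profiles by boundedly many copies of them, each with its original values and successor types. For each group, we preserve which sets of successor types belong to permitted actions and which to non-permitted ones.

**The group $\mathcal A$.** Choose a profile $J$ whose least value is greatest and, subject to this, whose greatest value is greatest. We claim that $J$ dominates every non-permitted profile $I$. Let $I'$ dominate $I$. Then $I\trianglelefteq J$. If also $J\trianglelefteq I$, then $I$ and $J$ have one and the same single value. By the choice of $J$, so does $I'$, a contradiction.

Hence, in any collection of copies that includes a copy of $J$, a copy is permitted for $\mathcal A$ exactly when its original is. For one agent, it suffices to keep $J$ and one profile of each label.

**Blocks.** For two agents, view profiles as entries of a matrix. For each permitted row, form a *block* consisting of that row. For each other row, form a block consisting of that row followed by a permitted row that dominates it. Do the same for columns.

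A row block and a column block meet in a *patch* of at most four entries. The *description* of a patch gives its dimensions, its labels, and the relation $\trianglelefteq$ on its entries. The *signature* of a block is the set of descriptions of its patches. The *kind* of a row or column in a block is the signature together with its position. There are boundedly many kinds. A kind determines the successor types and whether the action is permitted.

For row kinds, write $\kappa\trianglelefteq\kappa'$ if, for every column kind $\lambda$, all entries of kind $(\kappa,\lambda)$ are $\trianglelefteq$ all entries of kind $(\kappa',\lambda)$. Define the relation on column kinds symmetrically.

For each pair of a row signature and a column signature, choose a bounded *stock* of its patches. Choose the stocks to contain:

- a patch of every description occurring for that pair;
- somewhere, the entry $J$;
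- two entries witnessing each failure of $\trianglelefteq$ between kinds.

**The new matrix.** Take $n$ new blocks of each signature. Fill each new patch independently and uniformly from the corresponding stock. We want two properties:

1. each block receives every patch in the stocks for its signature;
2. if rows $r,r'$ lie in different blocks and $r\preceq r'$, then their kinds satisfy $\kappa\trianglelefteq\kappa'$, and likewise for columns.

There are $O(n^2)$ possible failures. Each has probability at most $(1-L^{-2})^n$, where $L$ bounds the size of the stocks. Hence both properties hold for some matrix with bounded $n$.

By property 1, every new row has the successor types of its kind. Also, the second row of each two-row block still dominates the first.

Let $r$ have a permitted kind $\kappa$, and let $r\preceq r'$ for another row $r'$, of kind $\kappa'$. These rows lie in different blocks, so $\kappa\trianglelefteq\kappa'$. Take any original rows $x,x'$ of these kinds. Then $x\trianglelefteq x'$ entrywise. Since $x$ is permitted, also $x'\trianglelefteq x$ entrywise. For columns $y,y'$ of one kind, we obtain

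$$(x',y')\trianglelefteq(x,y')\trianglelefteq(x',y)\trianglelefteq(x,y).$$

Thus $\kappa'\trianglelefteq\kappa$, and so $r'\preceq r$. Therefore $r$ is permitted. The argument for columns is the same. By property 1, the set of all successor types is also unchanged, which covers the empty group.

**The new system.** For each realised type $\tau$, take states $(\tau,0)$ and $(\tau,1)$. Give both the valuation and the reduced profiles of one original state of type $\tau$. For each type $\tau'$ in its label, a profile leads to $(\tau',0)$ with its least value and to $(\tau',1)$ with its greatest value. This preserves $\trianglelefteq$.

By induction on subformulae, both copies of $\tau$ have type $\tau$. Replacing values by their ranks gives a system from a computable finite list. ∎

## B Proof of Lemma 1, Item 2

Take a suitable graph satisfying $\Sigma$, with isolated white vertices $t_i\in V_i$. Call a vertex *bad* if it is black. Call a pair from different parts *bad* if its members are both black and non-adjacent, or are adjacent and not both black. We must make exactly the bad vertices and pairs dominated.

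**A preorder on triples.** For a tuple $\xi$, obtain $\xi^*$ by replacing each black entry with the $t_i$ of its part.

For white triples, let $\epsilon\sqsubseteq\epsilon'$ if $\epsilon=\epsilon'$, or if $\epsilon'$ results from replacing both entries of a bad pair of $\epsilon$ with the corresponding $t_i$. No bad pair remains after such a replacement, so $\sqsubseteq$ is transitive.

Let $h(\delta)=1$ if the triple $\delta$ has a black entry and each black entry forms bad pairs with both other entries. Otherwise let $h(\delta)=0$. Note that $h(\delta)=0$ if $\delta$ contains some $t_i$. Define

$$\delta\le\delta'\quad\text{iff}\quad\delta^*\sqsubseteq\delta'^*\text{ and }h(\delta)\ge h(\delta').$$

For vertices or pairs, let $\xi\le\xi'$ if $(\xi,\eta)\le(\xi',\eta)$ for all completions $\eta$. We show that $\xi$ is maximal exactly when it is not bad.

If $\xi$ is bad and has a black entry, then $\xi\le\xi^*$. Suitability gives a white completion $\eta$ whose entries are adjacent to all black entries of $\xi$. Then $h(\xi,\eta)=1$, so the inequality is strict.

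A bad white pair is strictly below the corresponding pair $(t_i,t_j)$.

Finally, suppose that $\xi$ is not bad and $\xi\le\xi'$. Complete both with white vertices other than the $t_i$. Since $\xi^*$ is not bad, the definition of $\sqsubseteq$ forces $\xi^*=\xi'^*$. If $\xi^*$ contains no $t_i$, then $\xi=\xi'$. Otherwise $\xi$ contains some $t_i$, or is a non-bad pair with a black entry. In both cases $h(\xi,\eta)=0$ for all $\eta$, so $\xi'\le\xi$.

**Values 0 and 1.** Let $I_1,\dots,I_n$ be the upward closed sets of triples. Agent $i$ chooses a vertex of $V_i$ and a number modulo $2n+3$. Any further agents have one action. If the chosen triple is $\delta$ and the sum of the numbers is $e$, the value is

- $1$ for $e=0$ and $e=n+2$;
- $0$ for $1\le e\le n+1$;
- the truth value of $\delta\in I_l$ for $e=n+2+l$, where $1\le l\le n$.

Consider two actions of a group of one or two of the agents $0,1,2$. An outsider can make $e$ arbitrary. If the group's two sums differ, the outsider can put the first action at $0$ or $n+2$ while putting the second in $\{1,\dots,n+1\}$. So the two actions are incomparable.

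If the sums agree, then $\preceq$ is the relation $\le$ on the chosen vertices, because a preorder is determined by its upward closed sets. Hence an action is permitted exactly when its vertex or pair is not bad.

Give each profile its own successor state, with a single looping transition of value 0. Make $p_C$ true there exactly when the action of $C$ is permitted. Make $q_\gamma$ true exactly when vertex $\gamma$ was chosen. Every conjunct of $\varphi_\Sigma$ then holds in the initial state. ∎

## C Proof of Lemma 4, Item 1

### C.1 Predicates and Devices

A *predicate* $A$ on $V_i$ consists of constants $A^j\in V_j$ and $A^k\in V_k$, with the sentence saying that they have the same black neighbours in $V_i$. We also write $A$ for this set of neighbours.

Using $A^j$ and $B^k$, a basic sentence can require any Boolean relation between membership in $A$ and in $B$ of all black vertices of $V_i$. It can also require $A\neq\varnothing$. A constant outside $V_i$ *reads* $A$ if its black neighbours in $V_i$ are exactly $A$. This too is a basic sentence.

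We use four *devices*. Each occurrence of a device has fresh constants. Below, $v$ ranges over black vertices of $V_i$, $u$ over all of $V_j$, and $g$ over white vertices of $V_k$. Free variables are universally quantified.

**Apart$(A,B)$**, for $A$ on $V_i$ and $B$ on $V_j$. A constant in $V_k$ reads both predicates. By (G1), no edge joins $A$ and $B$.

**Meets$(A,B)$**, for $A$ on $V_i$ and $B$ on $V_j$. A constant $\gamma\in V_k$ reads $B$ and has no neighbour in $A$. Every $v\not\sim\gamma$ has a black neighbour $u\sim\gamma$. Hence every vertex of $A$ has a neighbour in $B$.

**Rule$^\pm(A,B,Z)$**, for $A,B$ on $V_j$ and $Z$ on $V_i$. The constants are $\gamma_1,\gamma_3,\gamma_5\in V_i$, $\gamma_2,\gamma_6\in V_j$, and $\gamma_4\in V_k$. Constants $\gamma_1,\gamma_3,\gamma_6$ read $A,B,Z$, respectively. Each of the following implications is a basic sentence.

1. If $u$ is black and $\gamma_1\sim u\sim g$, then $g\sim\gamma_1$.
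2. If $g\sim\gamma_1$, then $g\sim\gamma_2$. If $g\sim\gamma_2$, then $g\sim\gamma_3$.
3. If $g\sim\gamma_3$, then $\gamma_3\sim u\sim g$ for some $u$.
4. For white $u$: if $u\sim\gamma_3$, then $u\sim\gamma_4$. If $u\sim\gamma_4$, then $u\sim\gamma_5$.
5. If $u$ is white and $\gamma_5\sim u\sim g$, then $g\sim\gamma_5$.
6. If $g\sim\gamma_5$, then $g\sim\gamma_6$.
7. If $\gamma_6\sim g\sim v$, then $v\sim\gamma_6$ in Rule$^+$, and $v\not\sim\gamma_6$ in Rule$^-$.

Suppose that $g$ has a neighbour in $A$. Sentences 1–3 give a neighbour $u\sim\gamma_3$. If $u$ is black, it is in $B$. If it is white, sentences 4–7 apply. So the device enforces the following *property of the rule*:

> Each $g$ with a neighbour in $A$ has a neighbour in $B$, or has all its black neighbours in $V_i$ inside $Z$ (for $+$), respectively outside $Z$ (for $-$).

**Start$(Z,A,B)$**, for $Z$ on $V_i$ and $A,B$ on $V_j$. A constant $\gamma_7\in V_j$ reads $Z$. Constants $\gamma_8,\gamma_9\in V_i$ read $A,B$, respectively. The sentences say:

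- each $v\sim\gamma_7$ has a neighbour $g\sim\gamma_7$;
- each $g\sim\gamma_7$ is adjacent to $\gamma_8$, and also to $\gamma_9$;
- each $g\sim\gamma_8$ has a black neighbour $u\sim\gamma_8$;
- no $g\sim\gamma_9$ has a black neighbour $u\sim\gamma_9$.

Hence each vertex of $Z$ has a white neighbour in $V_k$ that has a neighbour in $A$ and none in $B$.

### C.2 The Sentences

The *core colours* of slot $(i,k)$ are the pairs of a class of that slot and a tile. The slot also has two *spare colours*, with indices $j$ and $k$. Each slot has the same number $r$ of colours. We identify a slot or a class with its set of colours.

The set $\Sigma_T$ consists of (G1), (G2), and the following.

- **(S1)** A predicate $A_\Gamma$ for each set $\Gamma$ of colours of one part. For each colour $\alpha$ of that part, $A_\alpha:=A_{\{\alpha\}}$ is contained in $A_\Gamma$ if $\alpha\in\Gamma$, and is disjoint from it otherwise. The predicates of the two slots of a part cover its black vertices.
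- **(S2)** For each slot $(i,k)$, with colours $\alpha_1,\dots,\alpha_r$, new predicates $B_1,\dots,B_{r+1}$ on $V_j$. We include Start$(A_{(i,k)},B_1,B_{r+1})$ and Rule$^+(B_t,B_{t+1},A_{\alpha_t})$ for $t\le r$.
- **(S3)** Nonemptiness of one fixed class predicate, and Meets$(A_\beta,A_{\beta'})$ for all joined classes $\beta,\beta'$.
- **(S4)** Apart$(A_\alpha,A_{\alpha'})$ whenever $\alpha$ is a core colour of a slot $(j,i)$ and $\alpha'$ is a colour of part $i$ that either is spare with index $j$, or is core and violates (T2) together with $\alpha$.
- **(S5)** Rule$^-(A_{\beta'},A_{Y},A_\beta)$ and Rule$^-(A_\beta,A_{X},A_{\beta'})$ for each trigger $(\beta,\beta')$ of $H_6$. Here $Y=Y^d_{jk}$ and $X=X^d_{ik}$ as in (1).

Suppose that a graph satisfies $\Sigma_T$, and let $v$ be black. By (S1), $v$ lies in some $A_{(i,k)}$. By (S2), it has a white neighbour $g\in V_k$ with a neighbour in $B_1$ and none in $B_{r+1}$. For some $t$, vertex $g$ has a neighbour in $B_t$ and none in $B_{t+1}$. The corresponding rule gives $v\in A_{\alpha_t}$.

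By (S1), each black vertex therefore has exactly one colour, and $A_\Gamma$ is the set of vertices with colours in $\Gamma$. Use the core colours as the labelling. Then (S3) gives (T1), (S4) gives (T2) and (T3), and (S5) gives (T4). ∎

## D Proof of Lemma 4, Item 2

A doubly periodic tiling gives a tiling of $\mathbb Z_m^2$ for some multiple $m\ge12$ of 6. We build the graph in four steps. The constants are themselves vertices, so they too must satisfy the universal sentences.

### D.1 Core Vertices

Start with the undirected graph $H_m$, all black. Give each vertex the tile of its cell, and obtain its class by reducing the cell modulo 6. Add an edge between any two mates that have no common neighbour in $H_m$.

No triangle appears. One with a single added edge is excluded by construction. One with two added edges would have vertices of the same direction in all three parts, which is impossible.

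Neither end of an added edge points at the other. Hence (T1) and (T2) hold. Moreover:

$$\text{each core vertex has a neighbour in every class of its mates.}\tag{2}$$

Indeed, each class has two members six rows apart, whereas vertices with a common neighbour in $H_m$ are at most two rows apart.

### D.2 Spare Vertices

Add a black vertex $b_{ik}$ of each slot $(i,k)$, and the edges $b_{ik}\sim b_{ki}$. Call all vertices so far *old*.

Next add black vertices $z(i,e,N)\in V_i$, adjacent to the members of $N$. Here $e\in\{0,1\}$, and $N$ is either

- a singleton of an old vertex outside $V_i$, or
- a non-adjacent pair of old vertices, from $V_j$ and $V_k$, which are not core mates.

Join $z(i,0,N)$ to $z(j,1,N')$ whenever $N\cap N'=\varnothing$. There is still no triangle: the new vertices form a bipartite graph, adjacent new vertices share no old neighbour, and no set $N$ contains an edge. Now add edges between new vertices of different parts for as long as this creates no triangle.

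Any two non-adjacent vertices of different parts now have a common neighbour:

- for core mates, by D.1;
- for other old pairs $\{u,v\}$, a vertex $z(\cdot,0,\{u,v\})$;
- for $z(i,e,N)$ and an old $u\in V_j$, the vertex $z(k,1-e,\{u\})$;
- for two new vertices, by maximality.

Give a new vertex of $V_i$ direction $j$ if it is adjacent to $b_{jk}$, direction $k$ if it is adjacent to $b_{kj}$, and either direction otherwise. The first two cases exclude each other, because $b_{jk}\sim b_{kj}$. Thus

$$b_{jk}\text{ has no neighbour of slot }(i,k).\tag{3}$$

No non-core vertex has core in-neighbours in both other parts. Give each such vertex a spare colour of its slot, indexed by a part in which it has none.

Finally, replace each $b_{jk}$ by *twins* $b^1_{jk},\dots,b^{r+1}_{jk}$ with its colour and its neighbours. This preserves all the properties above. Interpret $A_\Gamma$ by the colours. For slot $(i,k)$, interpret $B_t$ as $\{b^t_{jk},\dots,b^{r+1}_{jk}\}$.

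### D.3 Ordinary White Vertices

Add the following *ordinary* white vertices, with no edges among them.

1. An isolated vertex in each part.
2. The two constants of each predicate, adjacent to its members.
3. The constant of each Apart$(A,B)$, adjacent to $A\cup B$.
4. The constant of each Meets$(A,B)$. It is adjacent to $B$ and to those black vertices in the part of $A$ that have no neighbour in $B$.
5. For each slot $(i,k)$ and $t\le r$, a *tag* in $V_k$, adjacent to $A_{\alpha_t}$ and to $b^t_{jk}$.
6. For each non-adjacent black pair $u,v$ from different parts, a *witness* in the third part, adjacent to $u$, $v$, and their twins, if any. If the pair is a trigger of $H_m$, the witness is also adjacent to $Y^d_{jk}$ and $X^d_{ik}$ from (1).

None of these vertices has two adjacent black neighbours. For item 3, this follows from (T2) and the choice of spare colours. For tags, it follows from (3). For witnesses, it follows from path (1) and the absence of black triangles. The other cases are immediate. Thus (G1), (G2), (S1), (S3), and (S4) hold.

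We check that every ordinary vertex has the property of every rule.

Consider the rules in (S2) for slot $(i,k)$. Apart from the tags of this slot, each ordinary vertex adjacent to a twin of $b_{jk}$ is adjacent to $b^{r+1}_{jk}$. It therefore has a neighbour in every $B_t$. The $t$-th tag has a neighbour in $B_l$ exactly when $l\le t$, and its neighbours in $V_i$ lie in $A_{\alpha_t}$. So it also has the required properties.

The rules in (S5) constrain only vertices with core in-neighbours in both other parts. No vertex in items 1–5 has these. For item 3, the reason is that one of the two sets points at the other. For item 4, the reason is (2).

It remains to consider the witness of two core mates $u,v$. They have a common neighbour in $H_m$, so their cells differ by at most two in each coordinate. This difference is determined by its residue modulo 6. Hence their classes form a trigger exactly when they do. If so, the witness has the two required neighbours, and by item 3 of Lemma 2 these create no further trigger.

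### D.4 Special White Vertices

The constants of the Rule and Start devices are new, *special* white vertices. Join each to the predicate it reads, if any.

In each such device, all predicates have direction $k$, while the constants that read them lie outside $V_k$. Therefore

$$\text{no special vertex has an in-neighbour.}\tag{4}$$

Each special vertex has black neighbours in at most one part, so (G1) is preserved.

For each Start device, join $\gamma_7,\gamma_8,\gamma_9$ to the tags of its slot. Its sentences then hold.

For each Rule$^\pm(A,B,Z)$, let $L$ be the set of ordinary vertices of $V_k$ with a neighbour in $A$. Add the following edges:

- from $\gamma_1,\gamma_2,\gamma_3$ to all of $L$;
- from $\gamma_5,\gamma_6$ to the members of $L$ with no neighbour in $B$;
- $\gamma_3\sim\gamma_6$, and the triangle on $\gamma_4,\gamma_5,\gamma_6$.

We verify the seven sentences of the rule. By (4), every white vertex of $V_k$ with a neighbour in $A$ is ordinary. This gives sentence 1, and sentence 2 is immediate. In sentence 3, take a neighbour in $B$ if there is one, and $\gamma_6$ otherwise.

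The only white neighbour in $V_j$ of $\gamma_3$, $\gamma_4$, or $\gamma_5$ is $\gamma_6$. Also, $\gamma_5$ and $\gamma_6$ have the same white neighbours in $V_k$. This gives sentences 4–6. Sentence 7 holds for ordinary vertices by D.3, and for $\gamma_4$ because it has no black neighbour.

This step changes no edge between a black vertex and an earlier vertex, so the sentences verified in D.3 remain true. Thus the graph satisfies $\Sigma_T$.

The graph is finite, and the vertices in item 1 of D.3 are still isolated. The predicate constants give each black vertex white neighbours in both other parts. Hence the graph is suitable. ∎
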